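\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Worst-case Error of Memoryless Scale-invariant Reputation-based Consensus on Robust Digraphs Is Zero or Infinite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reputation-based consensus algorithms may let an attacker pull an agent slightly outside the range of the regular states that it sees. We ask whether such small local errors can ever be guaranteed to add up to a bounded final error. We study scalar, anonymous and memoryless averaging rules that are invariant under affine changes of the states and satisfy two mild nondegeneracy conditions. For at most $f$ attacked neighbors per agent and any robustness level $r\geq 2f+1$, we prove a dichotomy. Either every update stays in the interval used by trimming algorithms, and the error is zero, or for every real number $p$ there is a static $r$-robust digraph, with initial states in $[-1,1]$, on which an attack makes all agents converge to $p$. A violation at one configuration suffices, and no continuity is assumed. If the violation moves the agent away from all its regular neighbors and the rule is locally continuous, then $f$ attacked agents in total drive one fixed robust digraph to infinity. As applications, one attacker defeats the memoryless form of the \textsf{RepC} algorithm of Ramos, Silvestre and Silvestre at every level of robustness, and clipping at the $q$th largest distance has finite worst-case error exactly when $q\geq 2f$.
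\end{abstract}

\section{Introduction}\label{sec:intro}

Agents that coordinate over a shared network often need to agree on a number, such as a time, a position or an estimate. When some of them are under attack, agreement alone is of little use. The common value must also remain related to the initial states of the regular agents. We call its distance to the range of those states the \emph{final error}.

\textbf{Resilient consensus.}
The classical way of making the final error zero is to trim: each agent ignores up to $f$ extreme values on each side~\cite{DLP86}. With at most $f$ attacked neighbors per agent, trimming reaches consensus on every $(2f+1)$-robust network~\cite{ZS12,LZKS13}. If the states are required never to leave the initial range, then a one-step argument forces every memoryless update to lie in the trimmed interval. This observation underlies the necessary conditions in~\cite{VTL12,Vai13}, but it says nothing once some error is tolerated.

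\textbf{Reputation systems.}
In the \textsf{RepC} algorithm~\cite{RSS21}, an agent scores each neighbor by its total distance to the other neighbors, normalizes the scores to $[0,1]$, and uses them as weights. Because of the normalization, these weights do not depend on the unit of measurement. The simulations in~\cite{RSS21} show a small final error. Later work accumulates discrepancies over time and bounds the disagreement between regular agents when the attacker's messages are bounded~\cite{HLS26}. Another line of work obtains trust from side information~\cite{YNGG21}.

\textbf{Consensus with bounded error.}
Relaxed validity conditions have been studied for vector states, on complete networks in~\cite{XV16} and through projections to lower dimensions in~\cite{ASLK20}. In decentralized learning, agents discard or clip their most distant neighbors and accept a bias~\cite{FGG23,HKJ22}. The work closest to ours is~\cite{GDH25}. It bounds the accumulated bias of such rules on undirected networks whose regular subnetwork has large algebraic connectivity, and it gives a spectral threshold below which no algorithm can guarantee to reduce the mean squared error. Several robust aggregation rules are also known to disagree forever on a network made of two clusters~\cite{WCL22}.

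These results suggest a trade-off, in which a rule that is only slightly less cautious than trimming pays only a slightly larger error. We therefore ask: \emph{which normalized reputation rules have a bounded final error on all sufficiently robust networks?} We are not aware of earlier work on this question. For memoryless rules, we show that there is no such trade-off.

\textbf{Main contributions:}
(i) for the rules satisfying conditions (R1)--(R4) below, under $f$-local attacks, we show that the worst-case final error on static $r$-robust digraphs is zero if the rule always stays in the trimmed interval, and that otherwise every real number is the consensus value on some such digraph (Theorem~\ref{thm:main});
(ii) for locally continuous rules that can be pulled away from all regular neighbors, we obtain an unbounded error on one fixed digraph with $f$ attacked agents in total (Theorem~\ref{thm:wave});
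(iii) we decide the dichotomy for the memoryless form of \textsf{RepC} and for the usual discarding and clipping rules, and we give an explicit attack on \textsf{RepC} by one agent in an undirected network.

\subsection{Preliminaries and Terminology}\label{sec:notation}

A \emph{network} is a finite digraph $\mathcal G=(\mathcal V,\mathcal E)$ with at least two nodes, also called \emph{agents}. It does not change with time. If $(j,i)\in\mathcal E$ and $j\neq i$, then $j$ is a \emph{neighbor} of $i$, and we say that $i$ \emph{listens to} $j$. The set of neighbors of $i$ is $\bar{\mathcal N}_i$. When we add a scalar to a vector, we add it to every entry.

Throughout, $f\geq1$ and $r\geq 2f+1$ are fixed integers. A nonempty set $\mathcal S\subseteq\mathcal V$ is \emph{$r$-closed} if each of its members has fewer than $r$ neighbors outside $\mathcal S$. The network is \emph{$r$-robust} if it has no two disjoint $r$-closed sets~\cite{ZS12,LZKS13}. Considering the sets $\{i\}$ and $\mathcal V\setminus\{i\}$ shows that every agent of an $r$-robust network has at least $r$ neighbors.

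\section{Final Error of Reputation-Based Consensus}\label{sec:main}

Each agent $i$ has a state $x_i^{(k)}\in\mathbb R$ at time $k\geq 0$. A regular agent with $m$ neighbors updates it by
\begin{equation}\label{eq:dyn}
x_i^{(k+1)}=F_m\Big(x_i^{(k)};\,\big(x_j^{(k)}\big)_{j\in\bar{\mathcal N}_i}\Big).
\end{equation}
We call $F=(F_m)_{m\geq r}$ a \emph{reputation rule} if it has the following properties.
\begin{enumerate}
\item[(R1)] $F_m(x;y)$ does not depend on the order of the entries of $y\in\mathbb R^m$.
\item[(R2)] There is $\lambda_m>0$ such that $F_m(x;y)=(1-\lambda)x+\lambda w$ for some $\lambda\in[\lambda_m,1]$ and $w\in[\min_j y_j,\max_j y_j]$. Both $\lambda$ and $w$ may depend on $x$ and $y$.
\item[(R3)] $F_m(\alpha x+\beta;\alpha y+\beta)=\alpha F_m(x;y)+\beta$ for all $\alpha,\beta\in\mathbb R$.
\item[(R4)] For some $a_0\geq 2r$ and $q_0\geq 1$, an agent at $0$ with $a_0$ neighbors at $0$ and $q_0$ neighbors at $1$ does not stay at $0$.
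\end{enumerate}

Condition (R2) describes a weighted average in which the neighbors together receive at least a fixed share of the weight. Condition (R3) holds whenever the weights depend only on ratios of distances between states. Condition (R4) is necessary for consensus even without attacks: if it fails, the complete network with $2r+1$ agents at $0$ and $2r+1$ agents at $1$ never moves. We assume neither continuity nor monotonicity.

By (R2), if all $m$ neighbors of a regular agent $i$ lie in an interval $I$ at time $k$, then
\begin{equation}\label{eq:track}
\dist\big(x_i^{(k+1)},I\big)\leq(1-\lambda_m)\dist\big(x_i^{(k)},I\big).
\end{equation}
In particular, a regular agent converges to $p$ if all its neighbors do.

\subsection{Attacker model}

As in~\cite{RSS21}, an attacked agent sends the same value to everyone who listens to it, and the first step is not corrupted. That is, all agents obtain $x^{(1)}$ from~\eqref{eq:dyn}, and the agents in the attacked set $\mathcal A$ have arbitrary states at times $k\geq2$. The attack is \emph{$f$-local} if every regular agent has at most $f$ attacked neighbors. On an $r$-robust network, most neighbors of each regular agent are then regular, and the subnetwork of regular agents is $(r-f)$-robust.

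We say that $F$ is \emph{$f$-safe} if, for all $m\geq r$, all $x$ and $y$, and every set $J$ of $m-f$ indices,
\[
\min\{x,\min_{j\in J}y_j\}\;\leq\; F_m(x;y)\;\leq\;\max\{x,\max_{j\in J}y_j\}.
\]
Equivalently, the update lies in the \emph{trimmed interval}, spanned by $x$ and by the values that remain after deleting the $f$ largest and the $f$ smallest entries of $y$.

Let $I_0$ be the interval spanned by the initial states of the regular agents. The \emph{worst-case final error} of $F$ is
\[
\mathrm{err}(F)=\sup\ \limsup_{k\to\infty}\ \dist\big(x_i^{(k)},I_0\big),
\]
where the supremum is over all $r$-robust networks, initial states in $[-1,1]$, $f$-local attacks and regular agents $i$.

\subsection{Steering the consensus value}\label{sec:steer}

Suppose that safety fails at one configuration. To exploit this repeatedly, the attacker must arrange the \emph{regular} agents in exact affine copies of that configuration, farther and farther from $I_0$. It cannot change the network, and we know almost nothing about the rule at other configurations. The first step is to show that every reputation rule provides a memory cell that one attacked agent can operate.

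\begin{lemma}\label{lem:register}
For every reputation rule there are integers $a\geq2r$ and $s\geq0$, and $\theta\in(0,1]$, with the following property. Consider $a+1$ regular agents with a common state $x$. Let each of them listen to the other $a$, to $s$ further agents with a common state $w$, and to one attacked agent. If the attacked agent sends $x$, their next state is $x$. If it sends $w$, their next state is $x+\theta(w-x)$.
\end{lemma}

\begin{proof}
Let $n=a_0+q_0$. Let $\theta_q\in[0,1]$ be the next state of an agent at $0$ with $n-q$ neighbors at $0$ and $q$ neighbors at $1$. Then $\theta_0=0$ by (R2), and $\theta_{q_0}>0$ by (R4). Let $s+1$ be the least $q$ with $\theta_q>0$, and set $a=n-s-1\geq a_0$ and $\theta=\theta_{s+1}$. By (R3), the two next states are $x+\theta_s(w-x)=x$ and $x+\theta(w-x)$.
\end{proof}

We call such a group of $a+1$ agents a \emph{register}, the $s$ further agents its \emph{inputs}, and the attacked agent its \emph{gate}. The gate is \emph{closed} when it sends $x$. When it sends $w$, we say that the register \emph{samples} $w$. If $s=0$, a register can sample any value. Gates are closed unless we say otherwise.

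We first work in networks that need not be robust. A \emph{circuit} is a network with initial states in $[-1,1]$, a set of attacked agents with prescribed state sequences, and one regular agent called the \emph{output}. We require that every regular agent has at least $r$ neighbors, at most $f$ of them attacked, and that every attacked agent has the same state at times $0$ and $1$. The attacked agents of a circuit are not subject to~\eqref{eq:dyn}.

A number $\rho>0$ is \emph{attainable} if for every $N\geq1$ there is an integer $T\geq2$ with the following property. For all times $0=t_0<t_1<\dots<t_N$ with $t_l-t_{l-1}\geq T$, and all $p_1,\dots,p_N\in[-\rho,\rho]$, there is a circuit whose output equals $p_l$ at time $t_l$ for $l=1,\dots,N$.

\begin{lemma}\label{lem:base}
The number $1/2$ is attainable.
\end{lemma}

\begin{proof}
Take a chain of registers $R_1,\dots,R_N$ with initial states $u_1,\dots,u_N$, in which the inputs of $R_l$ carry the state of $R_{l+1}$. To have enough inputs, we use $\max\{s,1\}$ copies of each register, with the same inputs and gate. The last one, $R_N$, has no inputs or gate, and so it is constant. The output is an agent of $R_1$.

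Choose $n\geq1$ with $(1-(1-\theta)^n)^N\geq3/4$, and let $T=Nn+2$ and $u_1=p_1$. For $l\geq2$, starting at time $t_{l-1}$, let $R_{l-1}$ sample for $n$ steps, then $R_{l-2}$ for $n$ steps, and so on down to $R_1$. Since $R_l$ has not yet moved, the output at time $t_l$ is
\[
\tau u_l+(1-\tau)w,\qquad \tau=(1-(1-\theta)^n)^{l-1}\geq 3/4,
\]
where $w$ is a convex combination of $u_1,\dots,u_{l-1}$ that does not depend on $u_l$. Set $u_l=(p_l-(1-\tau)w)/\tau$. By induction $|w|\leq1$, and hence $|u_l|\leq(3/2-\tau)/\tau\leq1$. All gates are closed at times $0$ and $1$, so this is a circuit.
\end{proof}

The next lemma is the main step. A register can jump only a fraction $\theta$ of the way to its input, and this loss may be much larger than the gain from one unsafe update. We recover it by chaining unsafe updates at consecutive times along a tree.

\begin{lemma}\label{lem:amplify}
If the reputation rule $F$ is not $f$-safe, then there is $\gamma>0$ such that $(1+\gamma)\rho$ is attainable whenever $\rho$ is.
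\end{lemma}

\begin{proof}
Take a configuration at which safety fails, and apply the affine map that sends the state of the agent to $0$ and its update to $1$. We obtain $m\geq r$, $y\in\mathbb R^{m-f}$ and $z\in\mathbb R^f$ with $F_m(0;y,z)=1$ and $y_j<1$ for all $j$. By (R3),
\begin{equation}\label{eq:fire}
F_m\big(x;\;x+(p-x)y,\;x+(p-x)z\big)=p\qquad\text{for all }x,p\in\mathbb R.
\end{equation}
Let $\kappa=\max\{0,\max_j y_j\}<1$ and $K=\max\{0,-\min_j y_j\}$. Choose $L\geq1$ with $\kappa^L\leq\theta/4$, and set $\gamma=\theta/(\theta+2K)\in(0,1]$.

\emph{The tree.}
The nodes are words $v$ over $\{1,\dots,m-f\}$, and $|v|$ denotes the length of $v$. The root is the empty word $\emptyset$. Put $\omega_\emptyset=1$ and $\omega_{vj}=\omega_vy_j$. A node $v$ is a leaf if $\omega_v\leq0$ or $|v|=L$. Otherwise, it has the $m-f$ children $vj$. Inner nodes satisfy $0<\omega_v\leq1$, and
\begin{equation}\label{eq:leaf}
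-K\leq\omega_v\leq\theta/4\qquad\text{for every leaf }v.
\end{equation}

Each inner node is a regular agent that listens to its children and to $f$ attacked agents of its own. Each leaf is a register, one agent of which serves as the child. The inputs of a leaf are the outputs of $s$ disjoint copies of a circuit, its \emph{source}, which we choose at the end. The states of the nodes depend on the sources only through the sampled values. All nodes start at $0$, and their attacked neighbors send $0$ at times $0$ and $1$. The root is the output.

\emph{Producing one value.}
Let $|u|\leq\rho$ and $b=(1-\gamma)u$. We want the root to have state $(1+\gamma)u$ at a given time $t$. Say that the tree \emph{idles} when the gates of its leaves are closed and the attacked neighbors of its inner nodes send $b$. Suppose that all nodes are within $\eta$ of $b$ at time $t-L-1$, where $\eta>0$ is fixed below. If the tree idled from then on, they would remain so, by (R2). Let $x_v$ be the state of $v$ at time $t-|v|-1$ in this idle run, and define
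\[
p_\emptyset=(1+\gamma)u,\qquad p_{vj}=x_v+(p_v-x_v)y_j .
\]
We modify the idle run at each node $v$, at the single time $t-|v|-1$. If $v$ is a leaf, it samples
\[
w_v=x_v+(p_v-x_v)/\theta .
\]
If $v$ is an inner node, its attacked neighbors send the entries of $x_v+(p_v-x_v)z$.

We claim that each node $v$ follows the idle run up to time $t-|v|-1$, and has state $p_v$ at time $t-|v|$. For a leaf, this is Lemma~\ref{lem:register}. Let $v$ be an inner node whose children satisfy the claim. All its neighbors follow the idle run up to time $t-|v|-2$, so $v$ does so up to time $t-|v|-1$. At that time its state is $x_v$ and its children have the states $p_{vj}$. Hence~\eqref{eq:fire} proves the claim for $v$. In particular, the root has state $(1+\gamma)u$ at time $t$.

\emph{Size of the sampled values.}
If $x_v=b$ for all $v$, then $p_v=b+2\gamma u\,\omega_v$, and a leaf samples
\[
w_v=\big(1-\gamma+2\gamma\omega_v/\theta\big)\,u .
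\]
By~\eqref{eq:leaf} and the choice of $\gamma$, the factor multiplying $u$ lies in $[0,1-\gamma/2]$. In general, the values $w_v$ and the values sent by the attacked neighbors of inner nodes are linear functions of $u$ and of the deviations $x_{v'}-b$. Their coefficients do not depend on $\rho$, $u$ or $t$. We can therefore fix $\eta$ as a small constant multiple of $\rho$ so that $|w_v|\leq\rho$ always holds. We can also fix a constant multiple $B\geq\rho$ of $\rho$ that bounds the absolute values sent by those attacked agents. As long as these bounds hold, the leaves stay in $[-\rho,\rho]$ and the inner nodes stay in $[-B,B]$.

\emph{Producing $N$ values.}
Choose integers $n,W\geq1$ with
\[
2\rho(1-\theta)^n\leq\eta/2,\qquad 2B(1-\lambda_m)^W\leq\eta/(2L).
\]
Let $T'$ be the spacing that the attainability of $\rho$ provides for $(n+1)N$ values, and put
\begin{equation}\label{eq:T}
T=(n+1)T'+LW+L+1 .
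\end{equation}
Let times $t_l$ with spacing at least $T$ be given, together with targets $(1+\gamma)u_l$, where $|u_l|\leq\rho$. We treat $l=1,\dots,N$ in order, with $b=(1-\gamma)u_l$.

From time $\max\{t_{l-1},2\}$ on, the tree idles, except that every leaf samples $b$ at the times $t_{l-1}+T',\dots,t_{l-1}+nT'$. Afterwards, all leaves are within $\eta/2$ of $b$. By~\eqref{eq:track} and induction on the height $h$ of a node, after $hW$ further steps that node is within $\eta/2+h\eta/(2L)$ of $b$, and it stays so while the tree idles. By~\eqref{eq:T}, all nodes are within $\eta$ of $b$ at time $t_l-L-1$. We then produce the value $(1+\gamma)u_l$ at time $t_l$ as above.

Each leaf is thus asked to sample $(n+1)N$ values in $[-\rho,\rho]$, at times that are at least $T'$ apart and not earlier than $T'$. These values were defined without reference to the sources. Since $\rho$ is attainable, each leaf has a source that supplies them.
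\end{proof}

It remains to place a circuit inside a robust network and to turn its transient output into the consensus value. We unroll the circuit into layers that cannot be told apart from it for a finite time, in the spirit of the covering arguments of~\cite{FLM86}. Robustness comes from attaching each new agent to at least $r$ earlier ones, as in~\cite{ZS12}.

\begin{theorem}\label{thm:main}
Let $f\geq1$ and $r\geq2f+1$, and let $F$ satisfy \emph{(R1)--(R4)}.
\begin{enumerate}
\item[$(i)$] If $F$ is $f$-safe, then on every $r$-robust network and under every $f$-local attack, the regular states stay in $I_0$.
\item[$(ii)$] If $F$ is not $f$-safe, then for every $p\in\mathbb R$ there are an $r$-robust network, initial states in $[-1,1]$ and an $f$-local attack under which all agents converge to $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part $(i)$ follows by induction on time, choosing $J$ among the regular neighbors.

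For $(ii)$, Lemmas~\ref{lem:base} and~\ref{lem:amplify} give a circuit $\mathcal C$ whose output $o$ equals $p/\theta$ at some time $t\geq2$. We build a network $\mathcal G$ from the following agents, listed in order.
\begin{enumerate}
\item A register $R$ with initial state $0$.
\item For each attacked agent in item 3, a group of $r$ regular agents with the same initial state as that agent. They listen to all agents of $R$.
\item The attacked agents of $\mathcal C$, and the gate of $R$, which starts at $0$. Each listens to its group from item 2.
\item For $\ell=0,\dots,t$, a copy $(v,\ell)$ of each regular agent $v$ of $\mathcal C$, with the initial state of $v$. The copy $(v,0)$ listens to all agents of $R$. For $\ell\geq1$, the copy $(v,\ell)$ listens to the attacked neighbors of $v$, and to $(v',\ell-1)$ for each regular neighbor $v'$ of $v$.
\item The $s$ inputs of $R$. They have the same initial state and the same neighbors as $(o,t)$, and so they share its state at all times.
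\end{enumerate}

Every agent outside $R$ has at least $r$ neighbors, all earlier in this order. Hence the earliest member of an $r$-closed set belongs to $R$, and the set omits fewer than $r$ agents of $R$. As $|R|>2r$, any two $r$-closed sets intersect, and $\mathcal G$ is $r$-robust. Every regular agent has at most $f$ attacked neighbors.

The attacked agents of $\mathcal C$ follow their prescribed sequences up to time $t$, and send $p$ afterwards. The gate of $R$ is closed except at time $t$, when $R$ samples. Because of item 2, the update~\eqref{eq:dyn} leaves each attacked agent unchanged at the first step, so this attack is admissible.

By induction on $k$, the copy $(v,\ell)$ has the same state as $v$ has in $\mathcal C$ at all times $k\leq\ell$. Therefore $R$ samples $p/\theta$, and its state is $p$ from time $t+1$ on. All attacked agents then send $p$. Applying~\eqref{eq:track} to the remaining agents in order shows that they all converge to $p$.
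\end{proof}

\begin{corollary}\label{cor:error}
For every reputation rule, $\mathrm{err}(F)=0$ if $F$ is $f$-safe, and $\mathrm{err}(F)=\infty$ otherwise.
\end{corollary}

In part $(ii)$ the attacked states converge, as the analysis in~\cite{RSS21} assumes. They eventually equal the consensus value, so comparing limits does not expose the attackers.

\subsection{Steering with $f$ attacked agents in total}\label{sec:wave}

The network in Theorem~\ref{thm:main} depends on $p$ and may contain many attacked agents. Both features can be removed when the rule is locally continuous and the violation moves the agent away from all its regular neighbors. The idea is to let a group of agents listen to delayed copies of its own state. As the group advances, the copies trail behind it and recreate the violating configuration.

\begin{theorem}\label{thm:wave}
Let $F$ satisfy \emph{(R1)}, \emph{(R2)}, and \emph{(R3)} for $\alpha=1$ only. Suppose that $F_m(0;y,z)>0$ for some $m\geq r$, $y\in(-\infty,0]^{m-f}$ and $z\in\mathbb R^f$. Suppose also that $F_m(0;\cdot)$ is continuous on a neighborhood of the segment $\{(y,\tau z):0\leq\tau\leq1\}$. Then there are an $r$-robust network, initial states, an attack with $|\mathcal A|=f$, and $\nu>0$, such that $x_i^{(k)}-\nu k$ is bounded for every agent $i$.
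\end{theorem}

\begin{proof}
For $\delta>0$, let $\nu=F_{2m}(0;\delta,\dots,\delta)$, which lies in $(0,\delta]$ by (R2). Let $L_j=\lfloor|y_j|/\delta\rfloor+1$ and $y'_j=-L_j\delta$, so that $|y'_j-y_j|\leq\delta$. For small $\delta$, the function $\tau\mapsto F_m(0;y',\tau z)$ is continuous on $[0,1]$ and exceeds $\delta$ at $\tau=1$. By (R2), it is nonpositive at $\tau=0$. Fix such a $\delta$, and fix $\tau$ with
\begin{equation}\label{eq:wave}
F_m(0;y',\tau z)=\nu .
\end{equation}

Take layers $\ell=0,\dots,\max_jL_j$, each with $2m$ regular agents starting at $-\ell\delta$. For $\ell\geq1$, each agent of layer $\ell$ listens to all of layer $\ell-1$. Each agent of layer $0$ listens to the $f$ attacked agents and to $m-f$ distinct regular agents, the $j$th of which lies in layer $L_j$. The $j$th attacked agent starts at $\tau z_j$ and listens to its own group of $2m$ regular agents. These start at $\tau z_j+\delta$ and listen to all of layer $0$.

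An $r$-closed set is not contained in layer $0$, whose agents have $m\geq r$ neighbors elsewhere. If it contains an agent outside layer $0$, then it contains more than half of the layer or group to which that agent listens. Repeating this, it contains more than half of layer $0$. Thus the network is $r$-robust.

Let the $j$th attacked agent send $\tau z_j+\nu k$ at time $k$. At the first step this agrees with~\eqref{eq:dyn}, by the definition of $\nu$. By that definition, \eqref{eq:wave} and translation invariance, layer $\ell$ has state $-\ell\delta+\nu k$ at every time $k$. For an agent in one of the remaining groups, $e_k=x_i^{(k)}-\nu k$ satisfies $|e_{k+1}|\leq(1-\lambda_{2m})|e_k|+\nu$, and so it is bounded.
\end{proof}

The displacement can be made permanent. If, from some time on, the attacked agents copy the state of layer $0$, then by (R2) the regular agents never leave the interval that they span at that time. If (R3) holds in full, the initial states can moreover be scaled into an arbitrarily short interval.

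\subsection{Complexity Analysis}\label{sub:complexity}

We now bound the size of the construction in Theorem~\ref{thm:main}. The bound shows that the worst-case error of an unsafe rule grows at least as a positive power of the number of agents allowed.

\begin{proposition}\label{prop:size}
In Theorem~\ref{thm:main}$(ii)$, the number of agents, and the time after which the attacked states are constant, can both be taken to be at most $(2+|p|)^C$, where $C$ depends only on $F$, $f$ and $r$.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:amplify} a total of $S=\mathcal O(\log(2+|p|))$ times. The tree and the integers $n$ and $W$ in its proof do not depend on $\rho$, because $\eta/\rho$ and $B/\rho$ are constants. To produce one final value, we therefore use Lemma~\ref{lem:base} with $N=(n+1)^S$, which needs $\mathcal O(N)$ agents and spacing $\mathcal O(N^2)$. Each application of Lemma~\ref{lem:amplify} multiplies the bound on the number of agents and, by~\eqref{eq:T}, the spacing by at most a constant. Hence the size of $\mathcal C$ and the time $t$ are both $2^{\mathcal O(S)}$. The size of $\mathcal G$ is at most a constant times their product.
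\end{proof}

\section{Illustrative Examples}\label{sec:examples}

We now apply the results to specific rules. All computations are exact.

\subsection{\textsf{RepC} with one attacked node}

Write $f_0\geq1$ for the parameter of \textsf{RepC}. The score of neighbor $j$ is $D_j=\sum_v|y_j-y_v|$, where $v$ ranges over the neighbors. Let $D_{\min}$ be the least score. Let $D^*$ be the $f_0$th largest distinct score, or the second smallest distinct score if there are at most $f_0$ distinct scores. The \emph{memoryless form} of \textsf{RepC} is
\begin{equation}\label{eq:repc}
c_j=\max\Big\{0,\frac{D^*-D_j}{D^*-D_{\min}}\Big\},\qquad
F_m(x;y)=\frac{x+\sum_jc_jy_j}{1+\sum_jc_j},
\end{equation}
where we set every $c_j=1$ if all scores coincide. The agent gives itself weight one, following the convention $c_{ii}=1$ of~\cite{RSS21}.

The scheme displayed in~\cite{RSS21} also replaces zero weights by a floor $\varepsilon^{k}$, and applies each set of weights one step after computing it. Every neighbor then has a positive weight that is fixed before its message is seen, so one large message moves the receiver arbitrarily far. The form~\eqref{eq:repc} removes this immediate attack, and it is the form that we analyze.

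\begin{proposition}\label{prop:repc}
For all $f_0\geq1$ and $r\geq3$, the rule~\eqref{eq:repc} is a reputation rule that is not $1$-safe, and it satisfies the hypotheses of Theorem~\ref{thm:wave} with $f=1$.
\end{proposition}

\begin{proof}
Conditions (R1) and (R3) are clear. Some $c_j$ equals $1$, so (R2) holds with $\lambda_m=1/2$. If the neighbors take two values with unequal multiplicities, then the majority has reputation $1$ and the minority has reputation $0$. This gives (R4).

Let $M\geq\max\{r,f_0\}$. Place the agent and $M$ neighbors at $0$, one neighbor at each of $-1,\dots,-f_0$, and one at $z\geq0$. Writing $D(w)$ for the score of a neighbor at $w$, we have
\[
D(-1)-D(0)=M+1-f_0,\qquad D(z)-D(0)=(M+f_0-1)z,
\]
and $D(-1)<\dots<D(-f_0)$. Let $z^*=(M+1-f_0)/(M+f_0-1)$. For $0\leq z<z^*$, the scores of the $f_0$ negative neighbors are distinct and exceed all other scores. This persists under small perturbations. There, $D^*$ is the score of the neighbor near $-1$ and exceeds $D_{\min}$, so the rule is continuous. For $z=z^*/2$, the negative neighbors have reputation $0$ and the neighbor at $z$ has reputation $1/2$. The update is then $z/(2M+3)>0$.
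\end{proof}

In this configuration the discarded neighbors are regular. They set the scale on which the attacker looks reasonable, but they have no weight with which to oppose it.

\subsection{Undirected network}

For the parameter $f_0=1$, one attacker can steer~\eqref{eq:repc} even when all links are bidirectional. The network has two clusters, like the disagreement example of~\cite{WCL22}.

\begin{proposition}\label{prop:undirected}
Let $f_0=1$ and $q=\max\{r,5\}$. There is an undirected $r$-robust network with $(q+1)(2q+1)+1$ agents, one of them attacked, and with initial states in $\{0,1\}$, such that for every $p\geq1$ some attack makes all agents converge to $p$ under~\eqref{eq:repc}.
\end{proposition}

\begin{proof}
Take a complete network $\mathcal P$ with $2q+1$ agents and a complete network $\mathcal Q$ with $n=q(2q+1)$ agents. Join each agent of $\mathcal P$ to $q$ agents of $\mathcal Q$, so that each agent of $\mathcal Q$ has exactly one neighbor in $\mathcal P$. Join the attacked agent to everyone. Each agent outside $\mathcal Q$ has at least $r$ neighbors in $\mathcal Q$. Thus an $r$-closed set meets $\mathcal Q$, and then contains more than half of it. So the network is $r$-robust.

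Let $\mathcal P$ start at $1$ and all other agents at $0$. Everyone agrees with a strict majority of its neighbors, so the first step changes nothing, and the regular states are still unchanged at time $2$.

Suppose that the two clusters have the states $P>Q$, and let $g=P-Q$ and $\delta=(q+1)/(3q-1)$. Let the attacker send $P+\tau\delta g$, with $0\leq\tau\leq1$. For an agent of $\mathcal P$, the scores of a neighbor in $\mathcal Q$ and of the attacker exceed that of a neighbor in $\mathcal P$ by $(q+1)g$ and $\tau(q+1)g$. For an agent of $\mathcal Q$, the scores of its neighbor in $\mathcal P$ and of the attacker exceed that of a neighbor in $\mathcal Q$ by $(n-3)g$ and $(n-3+(n-1)\tau\delta)g$. Hence the next states are
\[
P^+=P+\frac{\tau(1-\tau)\delta}{2q+2-\tau}\,g,\qquad
Q^+=Q+\frac{c}{n+c}\,g,\qquad
c=\frac{(n-1)\tau\delta}{n-3+(n-1)\tau\delta}.
\]
In particular, $Q^+<P\leq P^+$.

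For $\tau=1/2$ we have $P^+-P=\delta g/(8q+6)$ and $Q^+-Q\leq\delta g/n$. Since $n>8q+6$, the gap grows, and repeating this step makes $P$ unbounded. The attacker uses $\tau=1/2$ until the next step would take $P$ beyond $p$. It then chooses $\tau\in[0,1/2]$ with $P^+=p$, and afterwards uses $\tau=1$. From then on $P=p$, and $g$ decreases geometrically to $0$.
\end{proof}

Thus, for the rule~\eqref{eq:repc}, a regular majority in every neighborhood and a connected regular subnetwork do not keep the consensus value near the initial states.

\subsection{Discarding vs.\ clipping}

Let $1\leq q<r$, and consider the rules
\[
F_m(x;y)=x+\frac1{m+1}\sum_jc_j(y_j-x).
\]
In the \emph{discarding} rule, $c_j=0$ for the $q$ neighbors farthest from $x$, and $c_j=1$ for the others. Neighbors tied at the cutoff share their weight equally. In the \emph{clipping} rule, $c_j=\min\{1,d/|y_j-x|\}$, where $d$ is the $q$th largest of the distances $|y_j-x|$, and $c_j=1$ if $y_j=x$. Up to the step size, these are the scalar, equal-weight forms of the rules GTS (for $q=f$) and CS$_+$ (for $q=2f$) of~\cite{GDH25}. Under the spectral condition of that work, both have bounded bias, with different constants. On robust digraphs, they lie on opposite sides of the dichotomy.

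\begin{proposition}\label{prop:clip}
The discarding rule has $\mathrm{err}(F)=\infty$ for every $q$. The clipping rule has $\mathrm{err}(F)=\infty$ if $q<2f$, and $\mathrm{err}(F)=0$ if $q\geq2f$.
\end{proposition}

\begin{proof}
Both rules satisfy (R1) and (R3). They satisfy (R2) because $1\leq\sum_jc_j\leq m$, and (R4) with $q_0=q+1$. By Corollary~\ref{cor:error}, we only need to decide safety, and we may take $x=0$.

For discarding, place $q$ neighbors at $-2$, one at $1$ and the others at $0$. For clipping with $q<2f$, place $f$ neighbors at $1$, $\max\{q-f,0\}$ at $-1$ and the others at $0$. In both cases the update is positive although at most $f$ neighbors are positive, so the rule is not $f$-safe.

Now consider clipping with $q\geq2f$. Let $|J|=m-f$ and $h=\max\{0,\max_{j\in J}y_j\}$. If $d\leq h$, then every term $c_jy_j$ is at most $h$. If $d>h$, then at least $f$ indices in $J$ have $|y_j|\geq d$, and hence $c_jy_j=-d$. These offset the $f$ terms outside $J$, each of which is at most $d$, and all other terms are at most $h$. In either case $F_m(0;y)\leq h$. The lower bound follows by symmetry.
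\end{proof}

\section{Conclusions}\label{sec:conc}

We determined which scalar memoryless rules satisfying (R1)--(R4) have a bounded final error on all $r$-robust digraphs under $f$-local attacks. They are exactly the rules whose updates stay in the trimmed interval, and their error is zero. Within this class, reputations may choose a point of that interval, but any departure from it can be amplified into full control of the consensus value on some robust digraph. Safety concerns only the error, and a safe rule still needs a separate argument for agreement.

The dichotomy does not cover rules with a clock or a memory, such as the one in~\cite{HLS26}. For instance, projecting the update at time $k$ onto the trimmed interval enlarged by $\varepsilon^{k+1}$, with $0<\varepsilon<1$, allows unsafe steps and keeps the error at most $\varepsilon/(1-\varepsilon)$. We leave open whether the dichotomy holds for every reputation rule when the networks must be undirected, or when only $f$ agents in total may be attacked. Proposition~\ref{prop:undirected} and Theorem~\ref{thm:wave} settle special cases of these two questions.

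\end{document}
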